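# Simulation-Based Optimization of Finite-Horizon Markov Decision Processes When Only the Actor Is Parameterized

Claude

*Autonomous unpublished manuscript*

We determine when a parameterization of the policy alone is enough to solve a finite-horizon Markov decision process by simulation. The action set is compact, costs and transition probabilities are Lipschitz in the action, and nearly optimal actions lie near some member of a given class of actors. Nothing is assumed about how the cost-to-go depends on the state, and no restart distribution is supplied. For classes of polynomial metric entropy, we prove that a globally $\epsilon$-optimal policy can be found with polynomially many simulated transitions if and only if the star number of the class is polynomial. In particular, an actor that is linear in $K$ features can be found in polynomial time, whatever the number of states. Clipping the linear actor can make the problem exponentially hard. Over a horizon $T$, even one feature requires $2^{\Omega(\sqrt T)}$ samples if either the regularity of the transitions or the ability to restart from visited states is removed.

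**Keywords:** Finite-horizon Markov decision processes, simulation-based algorithms, policy parameterization, compact action sets, star number, sample complexity

## 1. Introduction

Dynamic programming solves a Markov decision process (MDP) with horizon $T$ by filling a table with one entry for each state and stage [1]. A simulator removes the need to know the transition probabilities. It can also remove the table, but the number of simulated transitions then grows exponentially with $T$ [2]. Avoiding both costs requires prior knowledge. In most of the theory, this knowledge takes the form of features for the cost-to-go.

The operator of a system often knows more about the form of a good policy than about its cost. With this in mind, Bhatnagar and Abdulla [3] proposed the algorithm P-ACA for compact action sets. It represents the action at each stage by a linear function of $K$ features, clipped to the feasible interval. It improves this actor using trajectories restarted from uniformly chosen states, and it stores no cost-to-go. Its analysis is asymptotic and concerns points at which a projected gradient vanishes. This leaves open whether features for the policy suffice to reach a *global* optimum with *polynomial* effort.

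Classical guarantees for policy search [4, 5] need a restart distribution that covers the relevant states and, in general, a class rich enough to improve the intermediate policies. For finite horizons, Bhandari and Russo [6] weaken the second requirement to containing an optimal policy, and give conditions under which stationary points are optimal. Chen, Hu and Zhao [7] obtain rates by assuming gradient domination for the expected optimal action values under the state distributions of the policies searched.

Several results are negative. With two actions, exponentially many samples may be needed even if the optimal policy is a linear classifier with a margin [8]. Competing with the best member of an arbitrary class is governed by its spanning capacity [9], which is exponential already for open-loop policies. Further barriers are given in [10].

The closest positive result is that of Mou, Wen and Chen [11]. For finite action sets with a uniform gap between the best and second-best actions, they bound the simulation effort in terms of the eluder dimension of the policy class. Polynomial bounds are also known for regularized problems in which a log-linear optimal policy determines the differences of the action values [12].

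A continuum of actions has no gap, and errors can then compound. Suppose that the later stages have been solved up to a loss $\Delta$. Under quadratic growth, a bias of $\Delta$ in the action values can move their minimizer by order $\sqrt\Delta$. Extrapolation to other states magnifies this error, so the loss may be multiplied at every stage. We show that this obstacle can defeat every algorithm. We also show that it disappears under a quantitative form of the assumption in [3] that the transition probabilities vary regularly with the action. Our results are as follows.

1. For any class of actors, we find a globally $\epsilon$-optimal policy with effort polynomial in $T$, $1/\epsilon$, the regularity constants, and the metric entropy and *star number* of the class (Theorem 1). Simulations are restarted only from states already encountered. For linear actors, the running time is polynomial as well (Corollary 1).
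2. For every class, a large star number forces a large effort (Theorem 2). This characterizes the parameterizations that suffice (Corollary 2).
3. Neither regular transitions nor restarts can be dispensed with, even for one feature (Theorem 3).

To our knowledge, these are the first polynomial guarantees for compact action sets that use neither a representation of values nor a coverage condition. The setting includes finite action sets with a gap. There our polynomial has higher degree than that of [11], but the star number can be bounded while the eluder dimension is as large as the state space.

Several ingredients come from earlier work. The star number is due to Hanneke and Yang [13], and a different real-valued version appears in [14]. Superlinear convergence of policy iteration goes back to [15] and has a counterpart in recursive simulation [16]. Curvature replaces the action gap in the value-based analyses [17, 18]. We use halving with specifying sets as in [19], a sampling argument from [20], and a comparison with an idealized run as in [21]. Our lower bounds borrow nearly orthogonal features from [8], geometrically shrinking signals from [22], and absorption at a constant rate from [23].

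### 1.1 Application of Policy Parameterization

In the flow control model of [3], the action is a Poisson arrival rate held fixed for a time $\tilde T$. Changing the rate by $x$ changes the law of the next state by at most $\tilde T|x|$ in total variation. This is the regularity that we need.

In a network, the state may comprise many queues while the best rate is linear in a few measurements, or monotone in one backlog. Knowledge of this kind says little about the cost-to-go. For example, appending an independent uncontrolled process with its own costs leaves the optimal actions unchanged, but can make the cost-to-go arbitrarily complicated. Our bounds depend on the description of the policy and are insensitive to such complications.

Section 2 sets out the model and the algorithms, and Section 3 analyzes them. Section 4 proves the lower bounds. Section 5 closes with open questions.

## 2. Framework and Algorithms

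Consider an MDP with a finite state set $S$, an initial state $i_0$ and a compact action set $U\subset[0,1]^N$. At stage $r=0,\ldots,T-1$, action $a$ in state $i$ leads to state $j$ with probability $p_r(i,a,j)$. It incurs a random cost in $[0,1]$ with mean $g_r(i,a)$. A random terminal cost in $[0,1]$ is paid at stage $T$. We write $|\cdot|$ for the maximum norm and $\Gamma(x)$ for a point of $U$ nearest to $x$ in this norm.

Policies are Markov and may be randomized. Let $V^\pi_r$ be the cost-to-go of $\pi$, and put

$$Q^\pi_r(i,a)=g_r(i,a)+\sum_j p_r(i,a,j)V^\pi_{r+1}(j).$$

Let $V_r,Q_r$ be these functions for an optimal policy, and let $A_r(i,a)=Q_r(i,a)-V_r(i)\ge0$. If $X_t,Z_t$ are the states and actions under $\pi$, telescoping gives

$$V^\pi_r(i)-V_r(i)=E\Big[\sum_{t=r}^{T-1}A_t(X_t,Z_t)\,\Big|\,X_r=i\Big].\tag{1}$$

A policy is *$\epsilon$-optimal* if $V_0^\pi(i_0)\le V_0(i_0)+\epsilon$.

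A *call* to the simulator at $(r,i,a)$ returns a fresh sample of the next state and the cost. At stage $T$ it returns a terminal cost. The pair $(r,i)$ must be $(0,i_0)$ or the result of an earlier call.

We are given a class $\mathcal F$ of functions from $S$ to $\mathbb R^N$, and constants $B\ge1$, $\gamma\in(0,1]$ and $\zeta\ge0$.

**Assumption (A)** For all $r,i$ and $a,b\in U$,

$$|g_r(i,a)-g_r(i,b)|\le B|a-b|,\qquad \|p_r(i,a,\cdot)-p_r(i,b,\cdot)\|_{TV}\le B|a-b|.$$

**Assumption (B)** There are unknown $f^*_0,\ldots,f^*_{T-1}\in\mathcal F$ such that, for all $r,i$ and $a\in U$,

$$|a-f^*_r(i)|\le\zeta+B\,A_r(i,a)^\gamma.\tag{2}$$

Since $0\le V^\pi_{r+1}\le T$, Assumption (A) makes every $Q^\pi_r(i,\cdot)$ Lipschitz with constant $2BT$.

Assumption (B) says that nearly optimal actions are close to an actor in the class, up to an approximation error $\zeta$. Suppose that the optimal decision rules belong to $\mathcal F$. Then (B) holds with $\zeta=0$ and $\gamma=1/2$ if the functions $Q_r(i,\cdot)$ are uniformly strongly convex. This is the case when the transitions are affine in the action and the costs are strongly convex. For finite $U$, (A) holds for a suitable $B$, and (B) follows from a gap of $1/B$.

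We treat two settings. In the *convex setting*, $U=[0,1]^N$ and each $Q_r(i,\cdot)$ is convex. The *general setting* has no such restriction. The letter $C$ denotes constants that may change from line to line. They depend only on $\gamma$ in the convex setting, and only on $\gamma$ and $N$ in the general setting.

### 2.1 Overview and Motivation

Under Assumption (A), a loss of $\Delta$ at later stages produces a bias whose *slope in the action* is $O(\Delta)$. Such a bias hardly affects comparisons between nearby actions. A sufficiently accurate actor can therefore be used to compute much more accurate actions at any chosen state.

The remaining difficulty is to know that the actor was accurate at all the states used in that computation. Checking each of them recursively would take exponential time. Instead, we pool the states of each stage and check a small subset. The following quantity controls its size.

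#### 2.1.1 The Star Number

A *$\rho$-star of size $n$* consists of distinct states $i_1,\ldots,i_n$, points $c_1,\ldots,c_n\in\mathbb R^N$ and functions $f_1,\ldots,f_n\in\mathcal F$ such that

$$|f_k(i_k)-c_k|>\rho,\qquad |f_k(i_l)-c_l|\le\rho/n\quad(l\ne k).\tag{3}$$

The *star number* $\mathfrak s(\rho)$ is the largest such $n$. Any subset of a star is a star. Three examples follow.

*Linear actors.* Let $\mathcal F$ consist of maps $i\mapsto\Theta\phi(i)$ with $\phi(i)\in\mathbb R^K$. Then $\mathfrak s(\rho)\le N(K+1)$. Indeed, at least $n/N$ indices satisfy the first inequality of (3) in the same coordinate. On these indices and in that coordinate, the matrix $(f_k(i_l)-c_l)$ is strictly diagonally dominant, hence nonsingular. Its rank is at most $K+1$.

*Monotone actors.* Let $S$ be ordered, and let $\mathcal F$ consist of all nondecreasing maps into $[0,1]$. Then $\mathfrak s(\rho)\le3+8/\rho$. To see this, order the states of a star with $n\ge4$. For $3\le k\le n-1$, monotonicity and (3) give

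$$f_1(i_{k+1})-f_1(i_{k-1})>\rho(1-3/n)\ge\rho/4,$$

and these differences sum to at most 2. This class contains all thresholds, so its eluder dimension is at least $|S|-1$.

*Clipped linear actors.* Choose $2^{\Omega(K)}$ unit vectors $v_k\in\mathbb R^{K-1}$ with pairwise inner products at most $1/2$. Put $\phi(i_k)=(v_k,1)$ and $\theta_k=(2v_k,-1)$. After clipping to $[0,1]$, the value $\langle\theta_k,\phi(i_l)\rangle$ is 1 if $k=l$ and 0 otherwise. Hence $\mathfrak s(1/2)=2^{\Omega(K)}$ for these features.

#### 2.1.2 Parameters

Fix an accuracy $\epsilon\in(0,1]$ and a failure probability $\nu\in(0,1)$. Set

$$z=\frac{8BNT}{\epsilon},\qquad \rho=z^{-5/\gamma},\qquad s=\max\{1,\mathfrak s(\rho)\},\qquad \xi=\frac{\rho}{3(s+1)}.\tag{4}$$

Let $\mathcal G$ be a smallest set of functions such that each member of $\mathcal F$ is uniformly within $\xi$ of a member of $\mathcal G$. The *metric entropy* at scale $\xi$ is $M=\lceil\log_2|\mathcal G|\rceil$. Finally, put

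$$\eta_0=z^{-4/\gamma},\qquad \eta_*=\Big(\frac{\xi}{5B}\Big)^{1/\gamma},\qquad \eta_k=\max\{\eta_*,\eta_{k-1}^{1+\gamma/2}\}.\tag{5}$$

Since $\eta_*<\eta_0$, the first index $m$ with $\eta_m=\eta_*$ is at least 1.

### 2.2 Improvement Procedure

An *actor* is a sequence $h=(h_0,\ldots,h_{T-1})$ of maps from $S$ to $\mathbb R^N$. Given $h$, we define randomized procedures $\mathrm{IMP}_k(r,i)$ that return actions. Every run uses fresh randomness, so each procedure is a randomized Markov policy.

The procedure $\mathrm{IMP}_0(r,i)$ returns $\Gamma(h_r(i))$. For $k\ge1$, a *rollout of $a$* takes action $a$ at $(r,i)$, follows $\mathrm{IMP}_{k-1}$ until stage $T$, and reports the total cost, which lies in $[0,2T]$. Write $\eta=\eta_k$ and $\delta=\eta/(16BT)$.

**Procedure $\mathrm{IMP}_k(r,i)$, general setting**

Choose a $\delta$-net $D\subset U$ with at most $\lceil1/\delta\rceil^N$ points. Perform $\lceil64T^2|D|/\eta^2\rceil$ rollouts of each point. Return a point with the smallest sample mean.

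**Procedure $\mathrm{IMP}_k(r,i)$, convex setting**

Put $G=2NT/\delta$, $n=\lceil16NG^2/\eta^2\rceil$ and $c=\sqrt{N/n}/G$. Let $\Gamma_\delta$ clip each coordinate to $[\delta,1-\delta]$, and let $a_1$ be the center of $U$. For $t=1,\ldots,n$, draw $u_t$ uniformly from the Euclidean unit sphere, obtain the cost $Y_t$ of a rollout of $a_t+\delta u_t$, and set

$$a_{t+1}=\Gamma_\delta\Big(a_t-c\,\frac N\delta\,Y_tu_t\Big).\tag{6}$$

Return one of $a_1,\ldots,a_n$, chosen uniformly.

Recursion (6) uses the spherical version [24] of the one-measurement simultaneous perturbation estimate [25]. In both settings, $\mathrm{IMP}_k(r,i)$ with $k\ge1$ evaluates $h$ only at stages after $r$.

### 2.3 Certified Actor Algorithm (CAA)

Given $h_r$, say that a set $W\subset S$ *certifies* a state $i$ if every $f\in\mathcal F$ with $|f-h_r|\le3\xi$ on $W$ satisfies $|f(i)-h_r(i)|\le\rho$. A *witness set* for $P\subset S$ is a subset of $P$ that certifies every state in $P$. Lemma 3 below provides small witness sets.

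Let $J$ be the smallest odd integer exceeding $C\log((M+1)/(\xi\nu))$, for a sufficiently large $C$.

**Algorithm CAA**

- *Step 0 (Initialize):* Set $\mathcal G_r:=\mathcal G$ for all $r$. At all times, $h_r(i)$ denotes a coordinatewise median of the values $\hat f(i)$, $\hat f\in\mathcal G_r$.
- *Step 1 (Test):* Begin a new *sweep* with empty pools $P_0,\ldots,P_{T-1}$. Whenever a simulation in this sweep uses $h_r(i)$, add $i$ to $P_r$. Simulate $\lceil z\rceil J$ trajectories from $i_0$ under $\Gamma(h)$.
- *Step 2 (Label):* For $r=0,\ldots,T-1$ in this order, choose a witness set $W_r$ for $P_r$ as in Lemma 3. For each $i\in W_r$, let the *label* $y_r(i)$ be the coordinatewise median of $J$ runs of $\mathrm{IMP}_m(r,i)$.
- *Step 3 (Compare):* Call $(r,i)$ a *discrepancy* if $i\in W_r$ and $|y_r(i)-h_r(i)|>2\xi$. If there is none, stop and output $\Gamma(h)$. Otherwise choose a discrepancy with the largest $r$.
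- *Step 4 (Correct):* Choose a coordinate $\alpha$ and a sign $\kappa$ with $\kappa\,(y_r(i)-h_r(i))_\alpha>2\xi$. Retain in $\mathcal G_r$ only those $\hat f$ with $\kappa\,(\hat f(i)-h_r(i))_\alpha>0$. Go to Step 1.

If some $\mathcal G_r$ becomes empty, or $TM+1$ sweeps end without an output, the algorithm returns an arbitrary policy.

**Remark:** Labels at stage $r$ add states only to later pools, so $P_r$ is complete when $W_r$ is chosen. Many labels may be wrong, because they are computed with an actor that has not yet been checked. We show that the one used in Step 4 is accurate.

### 2.4 Algorithm for Linear Actors (L-CAA)

Let $U=[0,1]^N$ and $\mathcal F=\{i\mapsto\Theta\phi(i):\|\Theta\|_F\le R\}$, where $\|\phi(i)\|_2\le1$. We make three changes to CAA.

1. Use $s=2K$ in (4), and set $M=\lceil R^2/\xi^2\rceil$.
2. Let $h_r=\Theta_r\phi$, starting from $\Theta_r=0$. In Step 4, add $\kappa\xi\phi(i)$ to row $\alpha$ of $\Theta_r$.
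3. Let $W_r$ consist of at most $K$ states of $P_r$ such that every $\phi(i)$, $i\in P_r$, is a linear combination of their features with coefficients in $[-2,2]$. Such a set exists and can be computed with polynomially many arithmetic operations [26].

## 3. Convergence Analysis

Throughout this section, Assumptions (A) and (B) hold with $\zeta\le\xi/5$. We first analyze the improvement procedure for an actor that is accurate everywhere. We then remove that hypothesis.

### 3.1 Analysis of the Improvement Procedure

**Lemma 1** *Suppose that $|h_r(i)-f_r^*(i)|\le\rho$ for all $r,i$. Then, for $0\le k\le m$ and all $r,i$, the output $\hat a$ of $\mathrm{IMP}_k(r,i)$ satisfies $E\,A_r(i,\hat a)\le\eta_k$.*

**Proof:** Fix $(r,i)$. Write $A(a)=A_r(i,a)$ and let $a^*$ be an optimal action. By (2), $|a^*-f_r^*(i)|\le\zeta\le\rho$.

For $k=0$, we have $|\Gamma(h_r(i))-a^*|\le2|h_r(i)-a^*|\le4\rho$. Hence $A(\hat a)\le8BT\rho\le z\rho\le\eta_0$.

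Now let $k\ge1$ and $\eta=\eta_k$, and let $\pi$ be the policy $\mathrm{IMP}_{k-1}$. The induction hypothesis and (1) give $0\le V^\pi_{r+1}-V_{r+1}\le T\eta_{k-1}$. A rollout of $a$ has mean

$$Q_r^\pi(i,a)=V_r(i)+A(a)+H(a),\qquad H(a)=\sum_jp_r(i,a,j)\,(V^\pi_{r+1}-V_{r+1})(j).$$

By Assumption (A), $H$ is Lipschitz with constant $\ell=BT\eta_{k-1}$.

We first show that

$$\ell\,|a-a^*|\le\frac{A(a)+\eta}{4}\qquad\text{for all }a\in U.\tag{7}$$

Since $\zeta\le B\eta_*^\gamma\le B\eta^\gamma$, inequality (2) yields

$$|a-a^*|\le2\zeta+BA(a)^\gamma\le3B(A(a)+\eta)^\gamma\le3B\eta^{\gamma-1}(A(a)+\eta).$$

By (5),

$$\eta_{k-1}\eta^{\gamma-1}\le\eta_{k-1}^{1-(1+\gamma/2)(1-\gamma)}\le\eta_0^{\gamma/2}=z^{-2}.$$

As $3B^2T/z^2\le1/4$, this proves (7).

Next we show that, in both settings,

$$E\,A(\hat a)\le\eta/2+\ell\,E|\hat a-a^*|.\tag{8}$$

Substituting (7) into (8) then gives $E\,A(\hat a)\le\eta$.

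*General setting.* Let $\mathcal E$ be the largest absolute error among the sample means. A rollout has variance at most $T^2$, so the variances of the sample means sum to at most $\eta^2/64$. Thus $E\,\mathcal E\le\eta/8$. Comparing $\hat a$ with a net point within $\delta$ of $a^*$ gives

$$Q^\pi_r(i,\hat a)-Q_r^\pi(i,a^*)\le2BT\delta+2\mathcal E=\eta/8+2\mathcal E.$$

The left side is at least $A(\hat a)-\ell|\hat a-a^*|$, and (8) follows.

*Convex setting.* For a continuous function $F$, put $F_\delta(a)=E\,F(a+\delta v)$, where $v$ is uniform in the Euclidean unit ball. We use the identity $\nabla F_\delta(a)=E[(N/\delta)F(a+\delta u)u]$, where $u$ is uniform on the sphere [24]. It shows that $(N/\delta)Y_tu_t$ has conditional mean $\nabla A_\delta(a_t)+\nabla H_\delta(a_t)$. Its Euclidean norm is at most $G$.

Let $b=\Gamma_\delta(a^*)$. Expanding $\|a_{t+1}-b\|_2^2$ in (6) and summing over $t$ gives

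$$\frac1n\sum_{t=1}^nE\big\langle\nabla A_\delta(a_t)+\nabla H_\delta(a_t),\,a_t-b\big\rangle\le\frac{N}{2cn}+\frac{cG^2}{2}\le\frac\eta4.\tag{9}$$

Convexity gives $A_\delta\ge A$, and the Lipschitz bound gives $A_\delta(b)\le4BT\delta=\eta/4$. Therefore

$$\langle\nabla A_\delta(a_t),a_t-b\rangle\ge A_\delta(a_t)-A_\delta(b)\ge A(a_t)-\eta/4.$$

Also, $H_\delta$ is $\ell$-Lipschitz, so

$$\langle\nabla H_\delta(a_t),a_t-b\rangle\ge-\ell|a_t-b|\ge-\ell|a_t-a^*|.$$

Inserting these two bounds into (9) proves (8). □

**Lemma 2** *For any actor, a run of $\mathrm{IMP}_m$ makes at most $\xi^{-C}$ calls and evaluations of $h$. Under the hypothesis of Lemma 1, a label satisfies $|y_r(i)-f_r^*(i)|\le\xi$ with probability at least $1-e^{-J/8}$.*

**Proof:** Let $L_k$ bound the number of calls and evaluations at level $k$, with $L_0=1$. Since $8BNT\le1/\eta_k$, level $k$ performs at most $\eta_k^{-C}$ rollouts. Each uses at most $T+1$ direct calls and $T$ runs of level $k-1$. Hence $L_k\le\eta_k^{-C}L_{k-1}$.

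For $k<m$, the numbers $\log(1/\eta_k)$ grow geometrically with ratio $1+\gamma/2$ and stay below $\log(1/\eta_*)$. Consequently,

$$\sum_{k=1}^m\log(1/\eta_k)\le(2+2/\gamma)\log(1/\eta_*).$$

As $5B\le1/\xi$, we obtain $L_m\le\xi^{-C}$.

By Lemma 1 and Markov's inequality, each run has $A_r(i,\hat a)\le4\eta_*$ with probability at least $3/4$. In that case (2) gives $|\hat a-f_r^*(i)|\le\xi/5+4\xi/5=\xi$. By Hoeffding's inequality, this holds for a majority of the $J$ runs with probability at least $1-e^{-J/8}$. It then holds for their coordinatewise median. □

### 3.2 Convergence Analysis for CAA

**Lemma 3** *For any $h_r$, every nonempty $P\subset S$ has a witness set of size at most $2s\log_2(2|P|)\le4s\sqrt{|P|}$.*

**Proof:** In any set $Y$, at most $s$ states $i$ fail to be certified by $Y\setminus\{i\}$. Otherwise, since $3\xi=\rho/(s+1)$, some $s+1$ of them would form a $\rho$-star with centers $h_r(i)$.

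If $|P|\le2s$, take all of $P$. Otherwise, choose a uniformly random $Y\subset P$ of size $2s+1$ and a uniformly random $i\in Y$. The set $W=Y\setminus\{i\}$ fails to certify $i$ with probability less than $1/2$. Given $W$, the state $i$ is uniform on $P\setminus W$. Hence some set of $2s$ states leaves fewer than $|P|/2$ states uncertified.

Repeat the construction on the uncertified states and take the union of the sets obtained. Enlarging a set preserves certification, and there are at most $\log_2(2|P|)$ rounds. □

We can now prove the upper bound.

**Theorem 1** *Let Assumptions (A) and (B) hold with $\zeta\le\xi/5$. Algorithm CAA makes at most*

$$(M+1)\Big(\frac{8sBNT}{\epsilon}\Big)^{C}\log^3\frac{M+2}{\nu}$$

*calls. With probability at least $1-\nu$, its output is $\epsilon$-optimal.*

**Proof:** *Number of calls.* By Lemmas 2 and 3, in every sweep

$$|P_r|\le\lceil z\rceil J+\sum_{t<r}4s\sqrt{|P_t|}\;JL_m.$$

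Induction on $r$ gives

$$|P_r|\le(\lceil z\rceil J+4sTJL_m)^2\le J^2\xi^{-C}.$$

A sweep therefore computes at most $J^2\xi^{-C}$ labels and makes at most $J^3\xi^{-C}$ calls. There are at most $TM+1$ sweeps, and the stated bound follows from (4).

*Exceptional events.* Within a sweep, call $(r,i)$ *bad* if $|h_r(i)-f^*_r(i)|>\rho$. Call a label *misleading* if its computation used $h$ at no bad pair and yet $|y_r(i)-f_r^*(i)|>\xi$.

Let $\tilde h$ equal $f^*$ at bad pairs and $h$ elsewhere. This actor satisfies the hypothesis of Lemma 1. Condition on the history before a label is computed, and compute it with both $h$ and $\tilde h$, using the same random numbers. The two computations coincide unless a bad pair is used. By Lemma 2, the label is misleading with conditional probability at most $e^{-J/8}$.

Call Step 1 *misleading* if a trajectory under $\Gamma(h)$ meets a bad pair with probability greater than $1/z$, but none of the simulated trajectories does. This has conditional probability at most $e^{-J}$.

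The probability that anything is misleading during the algorithm is thus at most $(M+1)J^2\xi^{-C}e^{-J/8}$. This is at most $\nu$ by the choice of $J$. Assume from now on that nothing is misleading.

*Backward induction.* Fix a sweep and $r\in\{-1,\ldots,T-1\}$, and suppose that there is no discrepancy after stage $r$. We claim that no pool after stage $r$ contains a bad pair.

Let $t>r$, and suppose that the claim holds for the pools after $t$. This is vacuous for $t=T-1$. The labels at stage $t$ used $h$ only in those pools, so they are within $\xi$ of $f_t^*$. As stage $t$ has no discrepancy, $|h_t-f_t^*|\le3\xi$ on $W_t$. Since $f_t^*\in\mathcal F$ and $W_t$ is a witness set, $|h_t-f_t^*|\le\rho$ on $P_t$. This proves the claim.

*Termination.* By the claim, the label used in Step 4 is within $\xi$ of $f_r^*(i)$. Every correction therefore satisfies

$$\kappa\,(f_r^*(i)-h_r(i))_\alpha>\xi.\tag{10}$$

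A member of $\mathcal G$ that is uniformly within $\xi$ of $f_r^*$ is never removed. On the other hand, $h_r(i)$ is a median, so each correction removes at least half of $\mathcal G_r$. Each stage is corrected at most $M$ times, and the algorithm stops in Step 3 within $TM+1$ sweeps.

*Optimality.* In the last sweep, the claim applies with $r=-1$. No test trajectory met a bad pair, so $\Gamma(h)$ meets one with probability at most $1/z$. Couple $\Gamma(h)$ with $\Gamma(\tilde h)$, and apply (1) and Lemma 1 to the latter. This gives

$$V_0^{\Gamma(h)}(i_0)\le V_0(i_0)+T\eta_0+\frac{T+1}{z}\le V_0(i_0)+\epsilon.\qquad\Box$$

### 3.3 Convergence Analysis for L-CAA

**Corollary 1** *For the linear class of Section 2.4, let Assumptions (A) and (B) hold with $\zeta\le\rho/(15(2K+1))$. With probability at least $1-\nu$, L-CAA outputs an $\epsilon$-optimal policy. Its numbers of calls, feature evaluations and arithmetic operations are polynomial in $K,R,B,N,T,1/\epsilon$ and $\log(1/\nu)$, with degree at most $C$. They do not depend on $|S|$.*

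**Proof:** The proof of Theorem 1 applies once we check that $W_r$ is a witness set of the permitted size and that each stage admits at most $M$ corrections satisfying (10).

For $f\in\mathcal F$, the difference $f-h_r$ is linear in $\phi$. If its norm is at most $3\xi$ on $W_r$, then it is at most $2K\cdot3\xi\le\rho$ on $P_r$. Thus $W_r$ is a witness set, and its size is at most $K\le s$.

Write $f_r^*=\Theta_r^*\phi$. By (10), a correction decreases $\|\Theta_r-\Theta_r^*\|_F^2$ by at least $2\xi^2-\xi^2=\xi^2$. Its initial value is at most $R^2$, so there are at most $M$ corrections per stage.

Every step takes time polynomial in the dimensions and the number of calls. □

## 4. Lower Bounds

Assumption (B) cannot be replaced by the mere existence of an optimal policy in $\mathcal F$. The standard example is a binary tree with one cheap leaf, where the action is the probability of moving right. A decision rule that is constant at each stage is optimal everywhere, yet finding the leaf takes order $2^T$ calls. The results below all retain (B), with $\zeta=0$.

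### 4.1 Classes with a Large Star Number

**Theorem 2** *Let $\mathcal F$ be any class of maps from $S$ to $U=[0,1]^N$. Suppose that $\mathfrak s(\rho)\ge2^T$, where $\rho\in(0,1]$ and $T\ge4$. Consider the MDPs in the convex setting that satisfy (A) and (B) with $B=10T/\rho$ and $\zeta=0$, for any fixed $\gamma$. An algorithm that outputs a $(\rho/20)$-optimal policy with probability at least $2/3$ on each of them must make at least $2^T/8$ calls in the worst case.*

**Proof:** Take a star of size $n=2^T$. For $k<n$, put $b_k=f_n(i_k)$ and $d_k=f_k(i_k)$. By (3),

$$|d_k-b_k|\ge\rho/2,\qquad |f_k(i_l)-b_l|\le2/n\quad(l\ne k,\ l<n).\tag{11}$$

Choose a coordinate in which $|d_k-b_k|$ is attained. Let $t_k(a)$ be the affine function of that coordinate with $t_k(b_k)=0$ and $t_k(d_k)=1$. Let $\psi_k(a)$ be $t_k(a)$ clipped to $[0,1]$. Define

$$u_k(a)=|a-b_k-t_k(a)(d_k-b_k)|,\qquad q_k=|t_k-\psi_k|+\frac{|t_k|}{2T}+u_k,$$

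and put $\beta=\rho/5$. The function $\beta q_k$ is convex and 1-Lipschitz on $\mathbb R^N$, and it vanishes at $b_k$. Moreover, $q_k(a)\ge|a-b_k|/(2T)$.

*The instances.* Form a binary tree whose nodes at stage $r$ are $i_1,\ldots,i_{2^r}$, and start at its root. From $i_k$, the process moves right to $i_{2k}$ with probability $\psi_k(a)$ and left to $i_{2k-1}$ otherwise. In the *reference* MDP, the cost is an independent Bernoulli variable with mean $\beta q_k(a)$, and all terminal costs equal $\beta$.

For each leaf $j$, modify this MDP as follows.

- Set the terminal cost of $j$ to zero.
- At stage $r$, let $i_k$ be the node on the path to $j$. Put $f_r^*=f_k$ if the path turns right there, and $f_r^*=f_n$ otherwise.
- At every other node $i_l$ of stage $r$, change the mean cost to $\beta q_l(a-f_r^*(i_l)+b_l)$.
- At states outside the tree, use the cost $|a-f_r^*(i)|$ and a transition that does not depend on $a$. These states are never reached.

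Assumption (A) clearly holds.

*Convexity and Assumption (B).* A node $i_l$ off the path has optimal cost $\beta$, and $A_r(i_l,\cdot)$ equals its mean stage cost. For the nodes on the path, we show by backward induction that the optimal cost at stage $r$ is at most $\beta(T-r)/(2T)$.

Write the optimal cost of the next node on the path as $\beta(1-G)$, so that $G\in[1/2,1]$. At a left turn,

$$A_r(i_k,\cdot)=\beta(q_k+G\psi_k),$$

which vanishes at $b_k$ and is at least $\beta q_k$. At a right turn,

$$Q_r(i_k,a)-Q_r(i_k,d_k)=\beta\Big(q_k-\frac1{2T}+G(1-\psi_k)\Big)\ge\beta\Big(\frac{|t_k-1|}4+u_k\Big)\ge\frac\beta4|a-d_k|.$$

Here we used $|t_k-\psi_k|+G(1-\psi_k)\ge G|t_k-1|$. Thus $d_k$ is optimal at a right turn. Its mean stage cost is $\beta/(2T)$, which completes the induction.

Both expressions are convex, because $|t_k-\psi_k|\pm G\psi_k$ has successive slopes $-1,\pm G,1$ as a function of $t_k$. At every state we have obtained $|a-f_r^*(i)|\le BA_r(i,a)$. Since the left side is at most 1, inequality (2) holds for every $\gamma$.

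*Number of calls.* Suppose that the algorithm makes at most $L$ calls. Couple its run on instance $j$ with its run on the reference MDP. By (11), each call other than one at leaf $j$ gives different answers with probability at most $2/n$.

The optimal cost is at most $\beta/2$, so a $(\beta/4)$-optimal policy must reach $j$ with probability at least $1/4$. The transitions on the tree do not depend on $j$. Hence the policy produced by the reference run has this property for at most four leaves. That run also inspects at most $L$ leaves.

Averaged over $j$, the probability of success is therefore at most $(3L+4)/n$. For this to reach $2/3$ with $n\ge16$, we need $L\ge n/8$. □

Combining the two theorems gives the characterization.

**Corollary 2** *Let $\mathcal F_K$, $K\ge1$, be classes of maps from finite sets to $[0,1]^N$, with $N\le K$. Suppose that their metric entropy at scale $\xi$ is polynomially bounded in $K$ and $1/\xi$. Fix $\gamma$, and consider the convex setting under (A) and (B) with $\zeta=0$. The following are equivalent.*

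1. *An $\epsilon$-optimal policy can be found with probability at least $2/3$ using a number of calls polynomial in $K,B,T$ and $1/\epsilon$.*
2. *For $\rho\in(0,1]$, the star number of $\mathcal F_K$ is polynomially bounded in $K$ and $1/\rho$.*

*For fixed $N$, the same equivalence holds without convexity.*

**Proof:** Theorem 1 shows that the second statement implies the first. Conversely, let $\mathfrak s=\mathfrak s(\rho)\ge16$, and apply Theorem 2 with $T=\lfloor\log_2\mathfrak s\rfloor$. The first statement gives $\mathfrak s/16\le(2K\log\mathfrak s/\rho)^{c}$ for some constant $c$. Since $(\log\mathfrak s)^c=O(\sqrt{\mathfrak s})$, the second follows. □

For the parameterization used in P-ACA, saturation therefore matters. If the optimal action is linear in the features, Corollary 1 applies. If it is only a clipped linear function, the last example of Section 2.1.1 and Theorem 2 give a lower bound of $2^T/8$ with $K=O(T)$.

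### 4.2 Irregular Transitions and Absence of Restarts

**Theorem 3** *Let $T=w^2$ for an integer $w\ge2$, and let $U=[0,1]$. In each of cases (a) and (b) below, there are a feature $\phi:S\to\{0,1\}$ and a family of MDPs with optimal decision rules $f_r^*=\theta_r\phi$, $\theta_r\in[0,1]$, such that each $Q_r(i,\cdot)$ is 3-Lipschitz and*

$$\frac{|a-f_r^*(i)|^2}{16w}\le A_r(i,a)\le17\,|a-f_r^*(i)|^2.\tag{12}$$

*Every algorithm of the indicated kind, on some member of the family, outputs a $1/8$-optimal policy with probability at most $(L+8)(T+1)2^{-w}$.*

*(a) The bound on the transitions in Assumption (A) is dropped, and the algorithm makes $L$ calls at arbitrary states.*

*(b) Assumption (A) holds with $B=2$, but the algorithm can only run $L$ trajectories from the initial state, choosing its actions adaptively.*

**Proof:** Put $\lambda=1-1/w$, so that $\lambda^w\ge1/4$ and $\lambda^T\le2^{-w}$. The instances are indexed by $\sigma\in\{\pm1\}^T$. Set $e_r=\lambda^{r/2}/2$ in case (a) and $e_r=1/2$ in case (b), and let $\theta_r=1/2+\sigma_re_r$.

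Write an action as $a=1/2+x$. At stage $r$ it produces a *guess* of $\sigma_r$. The guess is $+1$ with probability $1/2+x/e_r$, clipped to $[0,1]$. The state records the string $y$ of guesses made so far, formally as the first $r$ entries of an element of $\{\pm1\}^T$. These states have $\phi=1$.

Extend $y$ indefinitely by guesses regarded as correct. Let $\tau(y)$ be the length of the shortest prefix that ends with $w$ consecutive correct guesses. A string of length $r$ is *winning* if $\tau(y)\le r$. The stage cost is $(a-\theta_r)^2$ at a winning string and $(|x|-e_r)^2$ at any other string. The two cases differ as follows.

- In case (a), the terminal cost is Bernoulli with mean $1-\lambda^{\tau(y)}$.
- In case (b), each transition from a nonwinning string is replaced, with probability $1/w$, by a move to an absorbing state. That state has $\phi=0$, stage cost $a^2$ and terminal cost 1. The terminal cost of a string is Bernoulli with mean $1-\lambda^{(\tau(y)-T)_+}$. Assumption (A) holds with $B=2$.

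*Action values.* A correct guess leaves $\tau$ unchanged. At a nonwinning string we have $r<\tau(y)\le r+w$, and a wrong guess changes $\tau$ to $r+w+1$. Backward induction gives

$$V_r(y)=1-\lambda^{\tau(y)}\ \text{ in case (a)},\qquad V_r(y)=1-\lambda^{(\tau(y)-r)_+}\ \text{ in case (b)}.$$

In both cases the optimal initial cost is $1-\lambda^w\le3/4$.

At winning and absorbing states, $A_r=|a-f_r^*|^2$. At a nonwinning string,

$$A_r(y,a)=(|x|-e_r)^2+D\cdot P(\text{wrong guess}).$$

Here $D=\lambda^{\tau(y)}-\lambda^{r+w+1}$ in case (a), and $D$ is this quantity divided by $\lambda^r$ in case (b). In both cases,

$$e_r^2/w\le D\le4e_r^2.$$

The Lipschitz constant of $A_r(y,\cdot)$ is thus at most $1+D/e_r\le3$.

Let $d=|a-\theta_r|$. We have $\big||x|-e_r\big|\le d$, and a wrong guess is possible only if $d>e_r/2$. This gives the upper bound in (12). If $\sigma_rx\ge0$, the stage cost equals $d^2$. Otherwise the guess is wrong with probability at least $1/2$, and

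$$d^2=(|x|+e_r)^2\le2(|x|-e_r)^2+8e_r^2\le16w\,A_r(y,a).$$

This proves the lower bound in (12).

*Indistinguishability.* Define a reference MDP in which no string is treated as winning and every terminal cost is 1. It does not depend on $\sigma$. Run the algorithm on it, and draw $\sigma$ uniformly and independently. A given string is winning with probability at most $T2^{-w}$. Put $\chi=T2^{-w}+\lambda^T\le(T+1)2^{-w}$.

In case (a), a call can be answered identically in the two models unless its string is winning or it returns a zero terminal cost. At a nonwinning string, the latter has probability at most $\lambda^T$. In case (b), a trajectory can be reproduced unless it becomes winning or avoids absorption for all $T$ stages. The latter has probability $\lambda^T$ in the reference MDP. In either case, the true and reference runs can be coupled to differ with probability at most $L\chi$.

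Now apply the same argument to one trajectory of the policy output by the reference run. Averaged over $\sigma$ and that run, its true terminal cost is zero with probability at most $\chi$. A $1/8$-optimal policy must have zero terminal cost with probability at least $1/8$. By Markov's inequality, the reference output is $1/8$-optimal with probability at most $8\chi$.

The average probability of success is therefore at most $(L+8)\chi$, and some $\sigma$ does no better than the average. □

In case (a), the optimal actor is constant at each stage and the action values are bounded between two quadratics. A growth condition alone therefore cannot do for compact action sets what a gap does for finite ones. Case (b) shows that trajectories from an actual system cannot in general replace a simulator.

## 5. Conclusions

We have characterized when a parameterized actor is enough to solve a finite-horizon MDP by simulation. Under Assumptions (A) and (B), a class of polynomial metric entropy permits polynomial simulation effort exactly when its star number is polynomial. Linear actors admit a polynomial-time algorithm, while clipped linear actors can require exponential effort. Both regular transitions and restarts are necessary.

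The exponents in Theorem 1 are large, and we have neither optimized them nor tested the algorithms numerically. For nonlinear classes, the theorem bounds simulator calls but not the cost of computing medians and witness sets. It remains open whether the dependence on metric entropy can be removed, and whether Assumption (B) can be allowed to fail on a set of states that is rarely visited. The latter extension would cover threshold policies whose action gap vanishes at the threshold.

## 6. References

[1] Puterman, M. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: John Wiley.

[2] Kearns, M., Y. Mansour, and A. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 193–208.

[3] Bhatnagar, S. and M. S. Abdulla. 2008. Simulation-based optimization algorithms for finite-horizon Markov decision processes. *Simulation* 84(12), 577–600.

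[4] Kakade, S. and J. Langford. 2002. Approximately optimal approximate reinforcement learning. *International Conference on Machine Learning*.

[5] Bagnell, J. A., S. Kakade, A. Ng, and J. Schneider. 2003. Policy search by dynamic programming. *Advances in Neural Information Processing Systems*.

[6] Bhandari, J. and D. Russo. 2024. Global optimality guarantees for policy gradient methods. *Operations Research* 72(5), 1906–1927.

[7] Chen, X., Y. Hu, and M. Zhao. 2024. Landscape of policy optimization for finite horizon MDPs with general state and action. arXiv:2409.17138.

[8] Du, S., S. Kakade, R. Wang, and L. Yang. 2020. Is a good representation sufficient for sample efficient reinforcement learning? *International Conference on Learning Representations*.

[9] Jia, Z., G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. 2023. When is agnostic reinforcement learning statistically tractable? *Advances in Neural Information Processing Systems*.

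[10] Krishnamurthy, A., G. Li, and A. Sekhari. 2025. The role of environment access in agnostic reinforcement learning. *Conference on Learning Theory*.

[11] Mou, W., Z. Wen, and X. Chen. 2020. On the sample complexity of reinforcement learning with policy space generalization. arXiv:2008.07353.

[12] Foster, D., Z. Mhammedi, and D. Rohatgi. 2025. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. *Conference on Learning Theory*.

[13] Hanneke, S. and L. Yang. 2015. Minimax analysis of active learning. *Journal of Machine Learning Research* 16, 3487–3602.

[14] Foster, D., A. Rakhlin, D. Simchi-Levi, and Y. Xu. 2021. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *Conference on Learning Theory*.

[15] Puterman, M. and S. Brumelle. 1979. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research* 4(1), 60–69.

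[16] Grill, J.-B., O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. 2019. Planning in entropy-regularized Markov decision processes and games. *Advances in Neural Information Processing Systems*.

[17] Duan, Y. and M. Wainwright. 2024. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. *Advances in Neural Information Processing Systems*.

[18] Wang, S., J. Blanchet, and P. Glynn. 2026. Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361.

[19] Hegedüs, T. 1995. Generalized teaching dimensions and the query complexity of learning. *Conference on Computational Learning Theory*.

[20] Kane, D., S. Lovett, S. Moran, and J. Zhang. 2017. Active classification with comparison queries. *IEEE Symposium on Foundations of Computer Science*.

[21] Yin, D., B. Hao, Y. Abbasi-Yadkori, N. Lazić, and C. Szepesvári. 2022. Efficient local planning with linear function approximation. *Algorithmic Learning Theory*.

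[22] Weisz, G., P. Amortila, and C. Szepesvári. 2021. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *Algorithmic Learning Theory*.

[23] Wang, Y., R. Wang, and S. Kakade. 2021. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *Advances in Neural Information Processing Systems*.

[24] Flaxman, A., A. Kalai, and H. B. McMahan. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. *ACM-SIAM Symposium on Discrete Algorithms*.

[25] Spall, J. C. 1997. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica* 33(1), 109–112.

[26] Awerbuch, B. and R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1), 97–114.
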